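\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PPr}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\bigO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\View}{\mathsf{View}}
\newcommand{\Polya}{\mathsf{Polya}}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}
\allowdisplaybreaks

\title{A Sharp Threshold for Differentially Private Aggregation\\ via Imperfect Shuffling}
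\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $(\eps,\delta)$-differentially private summation among $n$ users in the $\gamma$-imperfect shuffle model. Ghazi, Kumar, Manurangsi, Nelson, and Zhou [ITC 2023] obtained error $\bigO{1/\eps}$ with $\bigO{e^{4\gamma}(1+\log(1/\delta)/\log n)}$ messages per user, provided that $\gamma\le\frac{\log\log n}{80}$. We obtain the same error for every $\gamma$ with $\bigO{\log n/\log(1+n/\Lambda)}$ messages, where $\Lambda=e^{\gamma}\log(1/\delta)/\eps$. Hence a constant number of messages suffices whenever $\Lambda\le n^{1-\Omega(1)}$, which allows both $e^\gamma$ and $\log(1/\delta)$ to be polynomial in $n$. For constant $\eps$ this threshold is sharp: once $\Lambda\ge n^{1+\Omega(1)}$, any protocol with error $o(\sqrt n)$ needs polynomial communication per user. We also show that three messages suffice when $\Lambda$ is at most a small power of $n$, even if the guarantee of the shuffler has an additive error. Both upper bounds remain valid when one imperfect shuffler handles all the messages.
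\end{abstract}

\section{Introduction}
Differential privacy (DP) limits how much the output of a computation can depend on the data of any one person. Two datasets are called neighbors if they differ in the input of a single user.

\begin{definition}[Differential privacy \cite{DMNS06,DKMMN06}]
A randomized algorithm $\calA$ is $(\eps,\delta)$-DP if $\PPr{\calA(x)\in\calE}\le e^{\eps}\cdot\PPr{\calA(x')\in\calE}+\delta$ for all neighbors $x,x'$ and all events $\calE$.
\end{definition}

Our subject is real summation: user $i\in[n]$ has an input $x_i\in[0,1]$, and an analyzer wants to estimate $\sum_i x_i$. A trusted curator can do so with error $\bigO{1/\eps}$~\cite{DMNS06}. In the local model, where each user's report must be private on its own, the optimal error is $\Theta_\eps(\sqrt n)$~\cite{BNO08,CSS12}. The shuffle model~\cite{BEM17,EFM19,CSU19} places a uniformly random permutation between the users and the analyzer. This is enough to recover error $\bigO{1/\eps}$, using $\bigO{1+\log(1/\delta)/\log n}$ messages per user~\cite{BBGN20,GMPV20}.

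Ghazi, Kumar, Manurangsi, Nelson, and Zhou~\cite{GKMNZ23} showed that this accuracy survives when the permutation is mildly non-uniform, at the price of more messages. We ask how much non-uniformity, and how small a value of $\delta$, a constant number of messages can tolerate.

\subsection{Model and Motivation}
A shuffle obtained from randomized transmission times is biased by clock skews and network delays. The following definition was proposed to capture such bias.

\begin{definition}[$\gamma$-Imperfect Shuffler \cite{GKMNZ23}]
A random permutation $\calS$ is $\gamma$-imperfect if $\PPr{\calS=\pi}\le e^{\gamma}\PPr{\calS=\pi'}$ whenever $\pi$ and $\pi'$ differ by a transposition.
\end{definition}

In the \emph{$\gamma$-I-shuffle model} of~\cite{GKMNZ23}, each user sends one message in each of $m$ parallel rounds. The rounds are permuted by independent draws from a $\gamma$-imperfect shuffler. The protocol knows only $\gamma$, and the permuted messages must be DP for every such shuffler.

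Our upper bounds need less than this. Call $(i,j)\in[n]\times[m]$ the \emph{slot} of user $i$ in round $j$, and arrange the messages in an $n\times m$ matrix $y$. A permutation $\pi$ of the slots acts by $(\pi\cdot y)_{\pi(s)}=y_s$. The analyzer sees $\calS\cdot y$, where $\calS$ is a random permutation of the slots that is independent of $y$.

\begin{definition}[Smooth Shuffler]\label{def:smooth}
We say that $\calS$ is $(\gamma,\delta_{\calS})$-smooth if, for every transposition $\tau$ of two slots in the same round and every set $\calF$ of permutations,
\[\PPr{\calS\in\calF}\le e^{\gamma}\PPr{\calS\tau\in\calF}+\delta_{\calS}.\]
We say that $\calS$ is $\gamma$-smooth if this holds with $\delta_{\calS}=0$.
\end{definition}

The shufflers of the $\gamma$-I-shuffle model are $\gamma$-smooth. So is a single $\gamma$-imperfect shuffler applied to all $mn$ messages.

\subsection{Our Contributions}
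The best previous bound we know of in the imperfect model is the main theorem of~\cite{GKMNZ23}. For $\gamma\le\frac{\log\log n}{80}$, it gives expected error $\bigO{1/\eps}$ with
\begin{equation}\label{eq:old}
m=\bigO{e^{4\gamma}\left(1+\frac{\log(1/\delta)}{\log n}\right)}
\end{equation}
messages of $\bigO{\log n}$ bits. We remove the restriction on $\gamma$, and we show that neither factor in~\eqref{eq:old} is needed over a polynomially large range of $e^\gamma$ and $\log(1/\delta)$. Throughout, $n\ge3$, $\gamma\ge0$, $\eps\in(0,1]$, $\delta\in(0,1/e]$, and
\[\ell:=\frac{\ln(1/\delta)}{\eps},\qquad \Lambda:=e^{\gamma}\ell .\]

\begin{theorem}\label{thm:main}
There is a protocol for real summation that is $(\eps,\delta)$-DP for every $\gamma$-smooth shuffler, and in particular in the $\gamma$-I-shuffle model. It has expected absolute error $\bigO{1/\eps}$, and each user sends
\[m=\bigO{\frac{\log n}{\log(1+n/\Lambda)}}\]
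messages of $\bigO{\log n}$ bits. In particular, $m=\bigO{1/c}$ whenever $\Lambda\le n^{1-c}$ with $c>0$.
\end{theorem}

For example, take $\eps=1$ and $\delta=e^{-\sqrt n}$. Then~\eqref{eq:old} is of order $\sqrt n/\log n$ already for constant $\gamma$, while Theorem~\ref{thm:main} uses $\bigO{1}$ messages up to $\gamma=0.49\ln n$. A sharper analysis of statistical security, which is the route taken in~\cite{GKMNZ23}, cannot give such a bound. Indeed, statistical distance $2^{-\sigma}$ requires $\Omega(\sigma/\log(\sigma n))$ messages even with a perfect shuffler~\cite[Theorem 2]{GMPV20}.

We next show that the product $e^\gamma\ln(1/\delta)$ is the right quantity to compare with $n$.

\begin{theorem}\label{thm:lower}
Consider an $(\eps,\delta)$-DP protocol in the $\gamma$-I-shuffle model in which all users apply the same randomizer, with private coins, and send $m$ messages of $b$ bits. Suppose that, for some shuffler, its expected absolute error is at most $10^{-4}\sqrt n$ on every input in $\{0,1\}^n$. Then
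\[m^3b=\Omega\left(\frac{e^{\gamma}\ln(1/\delta)}{n}\right),\qquad mb=\Omega\left(\frac{\ln(1/\delta)}{n}\right),\qquad m=\Omega\left(\frac{e^\gamma}{n}\right).\]
\end{theorem}

To compare the two theorems, fix $\eps$ and write $e^{\gamma}=n^{c_1}$ and $\ln(1/\delta)=n^{c_2}$. If $c_1+c_2<1$, then constantly many short messages give constant error. If $c_1+c_2>1$, then error $o(\sqrt n)$ requires $n^{\Omega(1)}$ bits per user. Moreover, for fixed $\eps$ and $\bigO{\log n}$-bit messages, Theorem~\ref{thm:main} is optimal up to an $\bigO{\log^2n}$ factor for all $\delta$ when $\gamma=\bigO{1}$, and for all $\gamma$ when $\delta=n^{-\Theta(1)}$.

In a smaller polynomial range we can bring the constant down to three, and also tolerate an additive error in the shuffler.

\begin{theorem}\label{thm:three}
There is an absolute constant $C$ with the following property. If $Ce^{6\gamma}\ell^{5}\ln^4n\le\sqrt n$, then there is a protocol for real summation with expected absolute error $\bigO{1/\eps}$ in which each user sends three messages of $\bigO{\log n}$ bits. It is $\left(\eps,\delta+\bigO{e^{5\gamma}\delta_{\calS}\log n}\right)$-DP for every $(\gamma,\delta_{\calS})$-smooth shuffler.
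\end{theorem}

The hypothesis holds if $\Lambda\le n^{1/13}$ and $n$ is large. Together, these results answer, for summation, three questions from~\cite{GKMNZ23}: whether the dependence on $\gamma$ can be sub-exponential, whether all messages can go through one imperfect shuffler, and whether the shuffler may have additive error. The answer to the first is yes up to $\gamma\approx\ln n$, and no beyond that point.

\subsection{Overview of our Techniques}
Up to constants, the protocol behind Theorem~\ref{thm:main} is the one used in~\cite{BBGN20,GKMNZ23}. Each user rounds their input, adds a small share of noise, and runs the split-and-mix protocol of Ishai et al.~\cite{IKOS06}. The improvement comes from the analysis.

\paragraph{From private summation to pairwise security.}
Statistical security compares any two inputs with the same sum, and permits only additive error. We compare only inputs that differ in two users, and we also permit a multiplicative error. To see that this suffices, we couple the noise on neighboring datasets so that the noisy sums agree and only $\bigO{\log n}$ noisy inputs differ in expectation.

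\paragraph{Hiding in many groups at once.}
Fix the two users whose inputs change, and divide the others into $R$ groups. Suppose we disclose the permutation except on one group and these two users. Conditioned on the permutation and on the shares of the two users, the resulting likelihood ratios for the $R$ choices of group are independent. Privacy only requires their \emph{average} to be nearly one, and the probability that this fails is exponentially small in $R$. We take $R\approx\ell$, and a group is useful once its size $n/R$ is well above $e^\gamma$. This is the source of the threshold $\Lambda\approx n$.

Conditioning on the permutation has a cost. A bound on total variation distance controls a likelihood ratio only on average over the permutation, and the bad permutations could be the same for all groups. We prove a bound that holds for every permutation. It uses half of the rounds to randomize the point at which the likelihood for the other half is evaluated.

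\paragraph{Connected components without a union bound over cuts.}
As in~\cite{BBGN20,GKMNZ23}, the analysis of a group reduces to counting the components of a random graph. A union bound over cuts is what causes the factor $e^{4\gamma}$ in~\eqref{eq:old}. We instead write the number of components as a weighted sum over vertices, and show that each round shrinks the expected weight of a vertex whose component is still small.

\paragraph{Three messages and the lower bound.}
For Theorem~\ref{thm:three}, the shares are integers of magnitude about $\ell\sqrt n$. Then a change to two shares can be absorbed by many pairs of other users, using three swaps each. For Theorem~\ref{thm:lower}, we bias the shuffler to keep a small pool of users in the first positions of every round. We then consider the rare event that these positions carry identical messages.

\subsection{Preliminaries}
We write $e_i$ for the $i$-th standard basis vector, $t_+$ for $\max(t,0)$, and $\Sym(W)$ for the group of permutations of $W$.

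An \emph{aggregation protocol modulo $q$ with range $V\le\infty$} encodes each integer $v_i\in[-V,V]$ as $m$ random messages, so that $\sum_iv_i\bmod q$ can be read off from the shuffled messages. We denote the shuffled messages by $\View(v)$.

\begin{definition}[Pairwise security]
An aggregation protocol is $(\eta,\delta_0)$-pairwise secure for a shuffler if
\[\PPr{\View(v')\in\calE}\ge(1-\eta)\PPr{\View(v)\in\calE}-\delta_0\]
for all events $\calE$ and all integer vectors $v,v'\in[-V,V]^n$ that have the same sum and differ in at most two coordinates.
\end{definition}

The distribution $\Polya(r,\alpha)$ on $\Z_{\ge0}$ has generating function $w\mapsto\left(\frac{1-\alpha}{1-\alpha w}\right)^r$. We use the following way of sampling it. This is a form of the Feller coupling~\cite{ABT03} combined with the geometric randomization of Shepp and Lloyd~\cite{SL66}. A proof is in Appendix~\ref{app}.

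\begin{fact}\label{fact:feller}
Define $U_1,U_2,\ldots\in[n]$ as follows. Each time $t\ge1$ is independently a \emph{refresh} with probability $1/t$. At a refresh $U_t$ is drawn uniformly, and otherwise $U_t=U_{t-1}$. Let $G$ be independent of this sequence, with $\PPr{G=g}=(1-\alpha)\alpha^g$ for $g\ge0$. Then the coordinates of $\sum_{t=1}^{G}e_{U_t}$ are independent $\Polya(1/n,\alpha)$ variables.
\end{fact}

We also use the following case of Bernstein's inequality.

\begin{fact}\label{fact:bern}
If $X$ is a sum of independent $[0,b]$-valued variables and $\E X\le2$, then $\PPr{|X-\E X|>\xi}\le2\exp(-\xi^2/(5b))$ for $\xi\in(0,1]$.
\end{fact}

\subsection{Related Work}
The use of split-and-mix with distributed noise to obtain error $\bigO{1/\eps}$ is due to Balle et al.~\cite{BBGN19b}, and its second moment analysis is due to~\cite{BBGN20,GMPV20}. With one message per user, the mean squared error is $\Omega(n^{1/3})$~\cite{BBGN19a}.

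For a \emph{perfect} shuffler, Ghazi et al.~\cite{GKMPS21} already bypassed the lower bound for statistical security by analyzing privacy directly. Their protocol adds zero-sum integer noise, and sends $1+\widetilde{\mathcal O}_\eps(\log(1/\delta)/\sqrt n)$ messages per user in expectation. It uses a variable number of messages, and its analysis assumes that the analyzer sees only a histogram. A multiplicative notion of secure aggregation was used for perfect shufflers by Cheu and Yan~\cite{CY21}.

Differentially oblivious (DO) shufflers~\cite{GKLX22} are known to amplify local privacy~\cite{ZS22}. Balle, Bell, and Gasc\'on~\cite{BBG23} analyzed split-and-mix for their alternating shuffler, and noted that optimal multi-message summation had not been realized with DO shufflers. Independent $(\gamma,\delta_{\calS})$-DO shufflers in their sense, with permutations chosen independently of the messages and no corrupted users, form a $(\gamma,\delta_{\calS})$-smooth shuffler. Theorem~\ref{thm:three} therefore applies to them.

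\section{A Reduction to Pairwise Security}
In this section we show that pairwise security can replace statistical security in the reduction of~\cite{BBGN19b}. Set
\[p=\lceil\sqrt n\rceil,\qquad q=3np+1,\qquad\alpha=e^{-\eps/(2p)},\qquad J_0=2+\ln p.\]

\begin{lemma}\label{lem:reduction}
Suppose that an aggregation protocol modulo $q$ with range $V$ is $\left(\frac{\eps}{4J_0},\delta_0\right)$-pairwise secure for a shuffler, where $V\ge2p$ is an integer or $\infty$. Then there is a protocol for real summation with the same communication that is $\left(\eps,\frac43(J_0\delta_0+2\alpha^{V-2p})\right)$-DP for that shuffler. Its expected absolute error is at most $\frac4\eps+\frac12$.
\end{lemma}
\begin{proof}
User $i$ rounds $px_i$ randomly and without bias to an adjacent integer $r_i\in\{0,\ldots,p\}$, and draws independent $X_i,X'_i\sim\Polya(1/n,\alpha)$. The user clips $r_i+X_i-X_i'$ to $[-V,V]$ and submits the result to the aggregation protocol. The analyzer takes the representative of the sum modulo $q$ in $[-np,2np]$, projects it onto $[0,np]$, and divides by $p$.

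\paragraph{Bounding the error.}
Let $G=\sum_iX_i$ and $G'=\sum_iX_i'$. Both are geometric with mean $\frac{\alpha}{1-\alpha}\le\frac{2p}{\eps}$. The submitted values add up to $\sum_ir_i+Z$ with $|Z|\le G+G'$. If $|Z|\le np$, then the analyzer recovers this integer, and projection only brings it closer to $\sum_ir_i$. Otherwise, the projected value is within $np<|Z|$ of $\sum_ir_i$. So the noise contributes at most $4/\eps$ to the expected error. The rounding error has variance at most $n/(4p^2)\le1/4$, so it contributes at most $1/2$.

\paragraph{Bounding the privacy loss.}
By conditioning on the rounding, it suffices to compare $r,r'\in\{0,\ldots,p\}^n$ that differ in one coordinate, say the first. Assume $\Delta=r_1-r_1'\ge0$. For $\Delta<0$, apply the argument below to $X'$ instead of $X$. Fix an event $\calE$, and let $f(v)$ be its probability when the users submit the clipped coordinates of $v$.

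Generate $X$ as in Fact~\ref{fact:feller}, and put
\[v=r+\sum_{t=1}^{G}e_{U_t}-X',\qquad v'=r'+\sum_{t=1}^{G+\Delta}e_{U_t}-X'.\]
Let $P$ and $P'$ be the probabilities of $\calE$ on inputs $r$ and $r'$. Then $\E f(v)=P$. Since $\PPr{G+\Delta=g}\le\alpha^{-\Delta}\PPr{G=g}$ for every $g$, we also have $\E f(v')\le e^{\eps/2}P'$.

Now $v'-v=\sum_{t=G+1}^{G+\Delta}(e_{U_t}-e_1)$. Cut this sum just before each refresh, and let $J$ be the number of nonempty pieces. Adding the pieces one at a time leads from $v$ to $v'$ in $J$ steps. Each step preserves the sum and changes at most two coordinates. Refreshes after time $G$ are independent of the past, so
\[\E\left[J\mid G,U_1,\ldots,U_G,X'\right]\le1+\sum_{t=1}^p\frac1t\le J_0 .\]
If $G,G'\le V-2p$, then every intermediate vector lies in $[-V,V]^n$. In that case, pairwise security with $\eta=\eps/(4J_0)$ gives $f(v')\ge(1-J\eta)f(v)-J\delta_0$. The condition on $G,G'$ fails with probability at most $2\alpha^{V-2p}$. Taking expectations,
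\[e^{\eps/2}P'\ge\left(1-\frac\eps4\right)P-J_0\delta_0-2\alpha^{V-2p}.\]
The lemma follows because $(1-\eps/4)^{-1}\le\min(e^{\eps/2},4/3)$.
\end{proof}

\section{Differentially Private Summation}
We now state our two security theorems and deduce the upper bounds from them. Their proofs occupy Sections~\ref{sec:split} and~\ref{sec:three}.

\begin{theorem}\label{thm:split}
Let $q\ge2$ and $1\le R\le n-2$ be integers, and let $\eta,\delta_0\in(0,1)$. The split-and-mix protocol modulo $q$ with $m=4k+1$ messages is $(\eta,\delta_0)$-pairwise secure for every $\gamma$-smooth shuffler, provided that
\[k\ge\frac{4}{\ln\left(1+\frac{n}{4Re^{\gamma}}\right)}\left(\ln\frac{64qn^{3/2}}{\eta}+\frac{\ln(1/\delta_0)}{\max(1,\eta R/2)}\right).\]
\end{theorem}

\begin{theorem}\label{thm:integer}
There is an absolute constant $C_0$ with the following property. Let $\eta,\delta_0\in(0,1)$, and let $B\ge\sqrt n$ be a multiple of $16$ such that $n^2\ge C_0e^{6\gamma}B^3\eta^{-2}\ln^2(B/\delta_0)$. Then there is an aggregation protocol with range $B/16$, valid for every modulus, in which each user sends three integers in $[-B,B]$. It is $(\eta,\delta_0+312e^{5\gamma}\delta_{\calS})$-pairwise secure for every $(\gamma,\delta_{\calS})$-smooth shuffler.
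\end{theorem}

In both proofs below we take $\eta=\eps/(4J_0)$ and $\delta_0=\delta/(4J_0)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eps<1/n$, then the constant output $0$ has error at most $1/\eps$. So assume $\eps\ge1/n$. We combine Theorem~\ref{thm:split} with Lemma~\ref{lem:reduction} for $V=\infty$. We have $\ln(64qn^{3/2}/\eta)=\bigO{\log n}$ and $\ln(1/\delta_0)=\eps\ell+\bigO{\log n}$. By concavity, $\ln(1+x/4)\ge\frac14\ln(1+x)$. Hence for any integer $1\le R\le n-2$ it suffices to use
\[m=\bigO{1+\frac{(1+\ell/R)\log n}{\log(1+n/(Re^\gamma))}}.\]
If $\lceil\ell\rceil\le n-2$, take $R=\lceil\ell\rceil\le2\ell$, which gives $m=\bigO{1+\log n/\log(1+n/\Lambda)}$. Otherwise take $R=n-2\ge n/3$. The denominator is then $\Omega(e^{-\gamma})$, so $m=\bigO{1+(\Lambda/n)\log n}$. This gives the same bound, since $\ln(1+n/\Lambda)\le n/\Lambda$. Finally, the additive $1$ can be dropped because $\Lambda\ge1$.
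\end{proof}

For very small $\eps$ it can be better to take $R=1$. Theorem~\ref{thm:split} then gives $m=\bigO{\log(n/\delta)/\log(1+ne^{-\gamma})}$ for all $\eps$. Thus, up to a constant factor, our analysis never needs more messages than~\eqref{eq:old}.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $V=\lceil2p+\frac{2p}{\eps}\ln\frac4\delta\rceil$ and $B=16V=\bigO{\ell\sqrt n}$, so that $2\alpha^{V-2p}\le\delta/2$. The hypothesis implies $\ell\le n$. Hence $\log B=\bigO{\log n}$ and $\ln(B/\delta_0)=\bigO{\eps\ell\log n}$. It follows that
\[e^{6\gamma}B^3\eta^{-2}\ln^2(B/\delta_0)=\bigO{e^{6\gamma}n^{3/2}\ell^5\log^4n},\]
so Theorem~\ref{thm:integer} applies if $C$ is large enough. By Lemma~\ref{lem:reduction}, the resulting protocol is $(\eps,\delta+416J_0e^{5\gamma}\delta_{\calS})$-DP.
\end{proof}

\paragraph{Application to private vector summation.}
In the $\gamma$-I-shuffle model the rounds are independent. We can therefore sum vectors in $[0,1]^d$ by running Theorem~\ref{thm:main} on each coordinate with parameters $(\eps/d,\delta/d)$ and using basic composition. The error is $\bigO{d/\eps}$ per coordinate, and $\bigO{d}$ messages suffice whenever $e^\gamma d\ln(d/\delta)/\eps\le n^{1-\Omega(1)}$.

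\section{Pairwise Security of the Split-and-Mix Protocol}\label{sec:split}
This section proves Theorem~\ref{thm:split}. We first count connected components, then control the likelihood for one group of users, and finally average over the groups.

\begin{definition}[Split-and-Mix Protocol \cite{IKOS06}]
On input $v_i\in\Z$, user $i$ sends a uniformly random tuple in $\Z_q^m$ whose entries add up to $v_i$ modulo $q$.
\end{definition}

Call a distribution on a product of symmetric groups \emph{$\gamma$-smooth} if multiplying one coordinate by a transposition changes probabilities by a factor of at most $e^\gamma$. The side on which we multiply does not matter, because conjugates of transpositions are transpositions. This property is preserved by conditioning on some coordinates, by taking marginals, and by multiplying by a fixed group element.

The \emph{graph} of a tuple $\theta=(\theta_j)_j$ of permutations of a set $W$ has vertex set $W$ and edges $\{i,\theta_j(i)\}$ for all $i$ and $j$. Let $C(\theta)$ be its number of connected components.

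\subsection{Counting Connected Components}
Let $N\ge2$ and $K=Ne^{-\gamma}/2$. We begin with the effect of a single round. The swapping step in the proof is a one-swap version of the coupling in~\cite{GKMNZ23}.

\begin{lemma}\label{lem:round}
Fix a graph on $N$ vertices, whose components we call \emph{old}, and fix vertices $a_1,\ldots,a_u$. Add the edges $\{i,\theta(i)\}$ of a $\gamma$-imperfect permutation $\theta$, and call the resulting components \emph{new}. Let $\nu(a)$ be the number of old components in the new component of $a$. Let $\calA$ be the event that $a_1,\ldots,a_u$ lie in distinct new components of total size at most $N/2$. Then
\[\E\left[\one_{\calA}\prod_{t=1}^u\frac1{\nu(a_t)}\right]\le(1+K)^{-u/2}.\]
\end{lemma}
\begin{proof}
We reveal $\theta$ gradually, while growing a union $X$ of old components. Initially $X$ is empty. Stage $t\in[u]$ begins by adding the old component of $a_t$ to $X$, and continues with a sequence of trials. In a trial, we reveal $\theta(i)$ for the unrevealed $i\in X$ in increasing order. If a value outside $X$ appears, we add its old component to $X$ and begin another trial. If none appears, the trial \emph{closes} and the stage ends. We abort if $a_t$ is already in $X$ before stage $t$, or if $|X|$ ever exceeds $N/2$.

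Condition on the history at the start of a trial. The most recently added component has not been revealed, so there is an unrevealed $i\in X$. Every vertex outside $X$ is also unrevealed. Suppose $\theta$ is consistent with the history and closes the trial, that is, $\theta(X)=X$. For each $i'\notin X$, the permutation $\theta\circ(i\ i')$ is consistent with the history and does not close the trial. Its probability is at least $e^{-\gamma}$ times that of $\theta$. It also determines the pair $(\theta,i')$, since $i'$ is the only vertex outside $X$ that it maps into $X$. There are at least $N/2$ choices for $i'$, so the trial closes with conditional probability at most $1/(1+K)$.

Let $\nu_t$ be the number of trials in stage $t$, with $\nu_t=\infty$ if the stage is not completed. Given the earlier stages, $\nu_t$ stochastically dominates a geometric variable with success probability $1/(1+K)$. The conditional expectation of $1/\nu_t$ is therefore at most
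\[\sum_{r\ge1}\frac1r\cdot\frac1{1+K}\left(\frac K{1+K}\right)^{r-1}=\frac{\ln(1+K)}{K}\le(1+K)^{-1/2}.\]
On $\calA$ we never abort, and stage $t$ adds exactly the new component of $a_t$, so $\nu_t=\nu(a_t)$. Multiplying the bounds for the $u$ stages proves the lemma.
\end{proof}

To combine the rounds, we use the identity behind Knuth's estimator for the size of a tree~\cite{Knuth75}.

\begin{lemma}\label{lem:components}
Let $\theta=(\theta_1,\ldots,\theta_k)$ be a $\gamma$-smooth tuple of permutations of $N$ points, and let $q\ge1$. Then
\[\E\left[q^{C(\theta)-1}\right]\le\exp\left(q^2N(1+K)^{-k/2}\right).\]
\end{lemma}
\begin{proof}
Let $G_j$ be the graph of $(\theta_1,\ldots,\theta_j)$, where $G_0$ has no edges. Let $\nu_j(a)$ be the number of components of $G_{j-1}$ inside the component of $a$ in $G_j$. By induction on $j$, every component $Y$ of $G_j$ satisfies
\[\sum_{a\in Y}\frac1{\nu_1(a)\cdots\nu_j(a)}=1.\]
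Let $Z_u$ count the ordered $u$-tuples of distinct components of $G_k$ with total size at most $N/2$. Given $a_1,\ldots,a_u$, let $\calA_j$ be the event that they lie in distinct components of $G_j$ of total size at most $N/2$. Since $\calA_k$ implies $\calA_j$ for all $j\le k$, the identity above gives
\[Z_u=\sum_{a_1,\ldots,a_u}\ \prod_{j=1}^k\left(\one_{\calA_j}\prod_{t=1}^u\frac1{\nu_j(a_t)}\right).\]
Conditioned on $\theta_1,\ldots,\theta_{j-1}$, the permutation $\theta_j$ is $\gamma$-imperfect. Applying Lemma~\ref{lem:round} for $j=k,\ldots,1$ yields $\E Z_u\le(N(1+K)^{-k/2})^u$.

If $C(\theta)\ge2u$, then the $u$ smallest components have total size at most $N/2$, so $Z_u\ge u!$. Hence
\[\E\left[q^{C(\theta)-1}\right]\le\sum_{u\ge0}q^{2u}\,\PPr{C(\theta)\in\{2u,2u+1\}}\le\sum_{u\ge0}\frac{\left(q^2N(1+K)^{-k/2}\right)^u}{u!}.\qedhere\]
\end{proof}

\subsection{The Likelihood for One Group}\label{sec:group}
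Let $T\subseteq\{3,\ldots,n\}$ be a group of $N-1\ge1$ users, and let $W=T\cup\{1,2\}$. For $j\in[4k]$, put $W_j=T\cup\{1\}$ if $j$ is odd and $W_j=T\cup\{2\}$ if $j$ is even. Let $\Gamma=\prod_{j=1}^{4k}\Sym(W_j)$, where we regard each factor as a subgroup of $\Sym(W)$. Let $\HH\subseteq\Z_q^W$ be the subgroup of vectors with sum zero.

For $\theta\in\Gamma$ and columns $y=(y^1,\ldots,y^{4k})$ in $\Z_q^W$, define
\[M_\theta(y)=\sum_{j}(\theta_j\cdot y^j-y^j)\in\HH.\]
This is the change in the row sums when $\theta$ rearranges the shares. We use the same notation for a sub-tuple of $\theta$, summing only over its rounds. For a random $\theta\in\Gamma$ and $d\in\HH$, let
\[L_d(y)=|\HH|\cdot\mathbf{Pr}_\theta\left[M_\theta(y)=d\right].\]

\begin{lemma}\label{lem:group}
Let $\theta\in\Gamma$ be $\gamma$-smooth, and suppose $\zeta:=q\sqrt N(1+K)^{-k/4}\le1/2$. Fix rows $1$ and $2$ of $y$ arbitrarily, and let all other entries be independent and uniform. Then $\E_y|L_d(y)-1|\le8\zeta$ for every $d\in\HH$.
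\end{lemma}
\begin{proof}
The vector $\theta_j\cdot y^j-y^j$ depends only on the entries of $y^j$ in $W_j$, and it is unchanged if we add a constant to all of them. Only one of these entries is fixed. So the distribution of $L_d(y)$ is the same as when \emph{all} entries of $y$ are independent and uniform, which we now assume.

For fixed $\theta$, the map $M_\theta$ is a homomorphism whose image is generated by the vectors $e_{\theta_j(i)}-e_i$. The image thus consists of the vectors that sum to zero on every component of the graph of $\theta$. Consequently,
\begin{equation}\label{eq:image}
M_\theta(y)\text{ is uniform on a subgroup of $\HH$ of index }q^{C(\theta)-1},
\end{equation}
and the same holds for sub-tuples.

Write $\theta=(\sigma,\psi)$, where $\sigma$ consists of the first $2k$ rounds and $\psi$ of the last $2k$. Let $C_1$ count the components of the odd rounds of $\sigma$ on $T\cup\{1\}$, and let $C_2$ count those of its even rounds on $T\cup\{2\}$. We always have $C(\sigma)\le C_1+1$, and $C(\sigma)\le C_1$ if $C_2=1$. So $C(\sigma)-1\le(C_1-1)+(C_2-1)$. Conditioning on the odd rounds and applying Lemma~\ref{lem:components} twice gives
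\begin{equation}\label{eq:beta}
\E\left[q^{C(\sigma)-1}\right]\le1+\beta,\qquad\text{where }\beta:=e^{2\zeta^2}-1\le4\zeta^2.
\end{equation}
This bound holds for every $\gamma$-smooth distribution on either half.

\paragraph{Bounding the mean.}
By~\eqref{eq:image}, \eqref{eq:beta}, and $C(\theta)\le C(\sigma)$, we have $\E_yL_d\le\E[q^{C(\theta)-1}]\le1+\beta$.

\paragraph{Bounding the lower tail.}
We have $L_d=\E_\psi L_{d,\psi}$, where
\[L_{d,\psi}(y)=|\HH|\cdot\mathbf{Pr}_{\sigma\mid\psi}\left[M_\sigma(y)=d-M_\psi(y)\right].\]
Fix $\psi$ with $C(\psi)=1$. By~\eqref{eq:image}, the target $d-M_\psi(y)$ is uniform on $\HH$, and it is independent of the first $2k$ columns. Therefore $\E_yL_{d,\psi}=1$. Moreover, if $\sigma,\sigma'$ are independent draws conditioned on $\psi$, then
\[\E_yL_{d,\psi}^2=|\HH|\cdot\PPr{M_\sigma(y)=M_{\sigma'}(y)}=\E\left[q^{C(\sigma\sigma'^{-1})-1}\right]\le1+\beta.\]
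The second equality follows from~\eqref{eq:image}, because $M_\sigma(y)-M_{\sigma'}(y)=M_{\sigma\sigma'^{-1}}(\sigma'\cdot y)$. The inequality is~\eqref{eq:beta}, because $\sigma\sigma'^{-1}$ is $\gamma$-smooth for each fixed $\sigma'$. Thus $\E_y(1-L_{d,\psi})_+=\frac12\E_y|L_{d,\psi}-1|\le\frac12\sqrt\beta$.

Since $q\ge2$, the bound~\eqref{eq:beta} also gives $\PPr{C(\psi)>1}\le\beta$. By convexity, $\E_y(1-L_d)_+\le\beta+\frac12\sqrt\beta$. Combining this with the bound on the mean,
\[\E_y|L_d-1|=\E_y[L_d-1]+2\E_y(1-L_d)_+\le3\beta+\sqrt\beta\le12\zeta^2+2\zeta\le8\zeta.\qedhere\]
\end{proof}

\subsection{Averaging over the Groups}
\begin{proof}[Proof of Theorem~\ref{thm:split}]
After renaming users, $v$ and $v'$ agree outside $\{1,2\}$. Put $d=v'-v\bmod q$. Let $\rho$ be the distribution of the shuffler. Let $(y,\pi)$ be the matrix of shares and the permutation in an execution on $v$. Choose disjoint groups $T_1,\ldots,T_R\subseteq\{3,\ldots,n\}$ of size $N-1=\lfloor(n-2)/R\rfloor$. Then $N\ge\frac{n-1}{R}\ge\frac n{2R}$, so $K\ge\frac{n}{4Re^\gamma}$.

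Let $\Gamma_r$ be the permutation group of Section~\ref{sec:group} for $T_r$, acting on the slots of the first $4k$ rounds. Given $\pi$, draw $\theta\in\Gamma_r$ with probability proportional to $\rho(\pi\theta^{-1})$. This distribution is $\gamma$-smooth. Let $L^{(r)}_0$ and $L^{(r)}_d$ be the corresponding likelihoods, which are functions of $(y,\pi)$.

Consider the extended view $(\pi\cdot y,\pi\Gamma_r)$, which includes the coset of $\pi$. The pairs that produce the same extended view as $(y,\pi)$ are exactly $(\theta\cdot y,\pi\theta^{-1})$ for $\theta\in\Gamma_r$. The row sums of $\theta\cdot y$ are $v+M_\theta(y)$. So on input $v'$, this extended view has probability
\[q^{-n(m-1)}\sum_{\theta\in\Gamma_r}\rho(\pi\theta^{-1})\,\one[M_\theta(y)=d].\]
On input $v$, its probability is the same expression with $0$ in place of $d$, and is positive. The ratio of the two is $L_d^{(r)}/L_0^{(r)}$. We sum over the extended views that are possible under $v$ and then average over $r$, obtaining
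\begin{equation}\label{eq:average}
\PPr{\View(v')\in\calE}\ge\E\left[\one[\pi\cdot y\in\calE]\cdot\frac1R\sum_{r=1}^R\frac{L_d^{(r)}}{L_0^{(r)}}\right].
\end{equation}

Call $r$ \emph{bad} if $L_0^{(r)}$ or $L_d^{(r)}$ differs from $1$ by more than $\eta/4$. If $r$ is not bad, its ratio is at least $1-\eta/2$. So if at most $\eta R/2$ indices are bad, the average in~\eqref{eq:average} is at least $(1-\eta/2)^2\ge1-\eta$. It remains to show that more than $\eta R/2$ indices are bad with probability at most $\delta_0$.

Condition on $\pi$ and on rows $1$ and $2$ of $y$. The other entries of the first $4k=m-1$ columns are independent and uniform. Whether $r$ is bad depends only on the rows in $T_r$, so these events are independent. Let $t=\max(1,\eta R/2)$. The hypothesis on $k$, together with $R,N\le n$, gives $64R\zeta/\eta\le\delta_0^{1/t}$. In particular $\zeta\le1/2$. By Lemma~\ref{lem:group} and Markov's inequality, each index is bad with probability at most $64\zeta/\eta$. Put $t'=\lfloor\eta R/2\rfloor+1\ge t$. The probability that at least $t'$ indices are bad is at most
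\[\binom R{t'}\left(\frac{64\zeta}\eta\right)^{t'}\le\delta_0^{t'/t}\le\delta_0.\qedhere\]
\end{proof}

\section{Pairwise Security with Three Messages}\label{sec:three}
This section proves Theorem~\ref{thm:integer}. The protocol splits each input over the integers, so the analyzer recovers the sum exactly by adding all messages.

\begin{definition}[Integer Split-and-Mix Protocol]
On an integer input $v$ with $|v|\le B/16$, a user sends a uniformly random element of
\[\calH_v=\{y\in\Z^3\cap[-B,B]^3:\ y_1+y_2+y_3=v\}.\]
\end{definition}

Each choice of $y_1$ leaves at least $B/2$ choices for $y_2$, so $B^2\le|\calH_v|\le9B^2$.

Let $v,v'$ have the same sum and agree outside $\{1,2\}$. Write the matrix of shares as $(u,w)$, where $u$ consists of the first two rows. The rows $w_i$ for $i\ge3$ are independent and uniform on $\calH_{v_i}$ under both inputs. Among these users, choose $n'=\lfloor(n-2)/2\rfloor$ \emph{left helpers} and $n'$ different \emph{right helpers}. A \emph{pair} $h=(i,i')$ consists of a left helper $i$ and a right helper $i'$. Set
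\[\xi=\frac\eta{104},\qquad\delta_1=\frac{\delta_0}{52},\qquad\delta_2=6e^{5\gamma}\delta_{\calS},\qquad D=\left\lceil\log_2\frac{5184B^4}{\delta_1}\right\rceil.\]
If $C_0$ is large enough, the hypothesis of Theorem~\ref{thm:integer} gives
\begin{equation}\label{eq:size}
n'^2\ge3240\,e^{6\gamma}B^3D^2/\xi^2.
\end{equation}

\subsection{Counting Pairs of Helpers}
We first show that a weighted count of pairs with matching shares is concentrated.

\begin{lemma}\label{lem:pairs}
Let $I$ be a set with $B/8\le|I|\le2B$, and let $g_i:I\to\calH_{v_i}$ be an injection for each helper $i$. For a pair $h=(i,i')$, define
\[\phi_h(w)=\frac{|\calH_{v_i}||\calH_{v_{i'}}|}{|I|}\cdot\one\left[w_i=g_i(c)\text{ and }w_{i'}=g_{i'}(c)\text{ for some }c\in I\right],\]
so that $\E\phi_h=1$. Let $\omega$ be a distribution on pairs with $\omega(h)\le e^{6\gamma}/n'^2$ for all $h$, and let $\Phi=\sum_h\omega(h)\phi_h$. Then every $[0,1]$-valued function $f$ of $w$ satisfies
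\[|\E[\Phi f]-\E f|\le2\xi\,\E f+\delta_1.\]
\end{lemma}
\begin{proof}
Let $M$ be the conditional expectation of $\Phi$ given the rows of the left helpers. Then
\[M=\sum_{i\text{ left}}\left(\sum_{i'}\omega(i,i')\right)\frac{|\calH_{v_i}|}{|I|}\,\one[w_i\in g_i(I)].\]
This sum has mean one and independent terms in $[0,72e^{6\gamma}B/n']$. By Fact~\ref{fact:bern}, \eqref{eq:size}, and $B^2\ge n'$, we have $|M-1|\le\xi$ except with probability $2e^{-D}$.

For each $c\in I$, the number of left helpers with $w_i=g_i(c)$ is a sum of independent indicators with mean at most $n'/B^2\le1$. It is at least $D$ with probability at most $1/D!\le2^{1-D}$. So, except with probability $4B\cdot2^{-D}$, all these numbers are at most $D$.

Fix left rows for which both conclusions hold. Grouping the terms of $\Phi$ by right helper gives a sum with mean $M\le2$ and independent terms in $[0,648e^{6\gamma}B^3D/n'^2]$. By Fact~\ref{fact:bern} and~\eqref{eq:size}, $|\Phi-M|\le\xi$ except with probability $2e^{-D}$.

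In total, $|\Phi-1|\le2\xi$ except with probability $8B\cdot2^{-D}$. We always have $|\Phi-1|\le648B^3$, so the exceptional event contributes at most $5184B^42^{-D}\le\delta_1$.
\end{proof}

\subsection{Changing Two Shares}
Fix an event $\calE$. For any integer matrix $u\in[-B,B]^{2\times3}$, let $F(u)=\PPr{\calS\cdot(u,w)\in\calE}$. A \emph{move} replaces the entries of $u$ in two slots by integers in $[-3B/4,3B/4]$ with the same sum. For $a,a'\ge0$, write $a\approx a'$ if
\[\min(a,a')\ge(1-4\xi)\max(a,a')-2\delta_1-2\delta_2.\]

The swaps that absorb a move also alter the distribution of the shuffler. We therefore compare both ends of the move with an execution under the altered shuffler.

\begin{lemma}\label{lem:move}
If a move takes $u$ to $u'$, then there is $\bar F\ge0$ such that $F(u)\approx\bar F$ and $\bar F\approx F(u')$.
\end{lemma}
\begin{proof}
Let the two slots be $s$ and $s'$, in rounds $j$ and $j'$, which may be equal. Write $u'_s=u_s+d$ and $u'_{s'}=u_{s'}-d$. Fix a round $j^*\notin\{j,j'\}$. For a pair $h=(i,i')$, let $\theta_h$ be the product of the three disjoint transpositions
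\[s\leftrightarrow(i,j),\qquad s'\leftrightarrow(i',j'),\qquad(i,j^*)\leftrightarrow(i',j^*).\]
Let $\rho$ be the distribution of $\calS$, and let $\bar\rho(\pi)=\frac1{n'^2}\sum_h\rho(\pi\theta_h)$. Define $\bar F$ as the probability that $\pi\cdot(u',w)\in\calE$ when $\pi\sim\bar\rho$. We will show that $F(u)\approx\bar F$. This suffices: the trivial move from $u'$ to $u'$ on the same slots has the same $\theta_h$, and hence the same $\bar F$.

\paragraph{Matching the shares.}
Let $I$ be the set of integers $c$ such that $|c+t|\le15B/16$ for all $t\in\{0,d,u'_s,u_{s'}\}$. The six differences among these four numbers are, up to sign, $d$, $u'_s$, $u_{s'}$, $u_s$, $u'_{s'}$, and $u'_s-u_{s'}$. Each has magnitude at most $7B/4$, so $B/8\le|I|\le2B$. For $c\in I$, consider the following rows for a left helper $i$ and a right helper $i'$.
\[
\begin{array}{l|ccc}
&\text{round $j$ (for $i$) or $j'$ (for $i'$)}&\text{round }j^*&\text{remaining round}\\\hline
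g_i(c)&u'_s&c&v_i-u'_s-c\\
g_{i'}(c)&u'_{s'}&c+d&v_{i'}-u_{s'}-c\\\hline
g'_i(c)&u_s&c+d&v_i-u'_s-c\\
g'_{i'}(c)&u_{s'}&c&v_{i'}-u_{s'}-c
\end{array}
\]
All entries lie in $[-B,B]$, and each row adds up to the input of its helper. Let $\phi_h$ and $\phi'_h$ be the functions of Lemma~\ref{lem:pairs} for $g$ and $g'$. If helpers $i,i'$ hold $g_i(c),g_{i'}(c)$, then $\theta_h$ turns $u$ into $u'$ and turns their rows into $g'_i(c),g'_{i'}(c)$. This is a probability-preserving bijection between the supports of $\phi_h$ and $\phi'_h$. Since $\theta_h$ is an involution,
\[\sum_\pi\rho(\pi)\,\E_w\big[\phi_h(w)\one[\pi\cdot(u,w)\in\calE]\big]=\sum_\pi\rho(\pi\theta_h)\,\E_w\big[\phi'_h(w)\one[\pi\cdot(u',w)\in\calE]\big].\]
Let $Q$ be the average of either side over $h$. Applying Lemma~\ref{lem:pairs} with uniform $\omega$ to the left side gives
\begin{equation}\label{eq:left}
|Q-F(u)|\le2\xi F(u)+\delta_1.
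\end{equation}

\paragraph{Using smoothness.}
For $\bar\rho(\pi)>0$, let $\omega_\pi(h)=\rho(\pi\theta_h)/(n'^2\bar\rho(\pi))$, which is a distribution on pairs. The right side gives
\[Q=\E_{\pi\sim\bar\rho}\,\E_w\left[\sum_h\omega_\pi(h)\phi'_h(w)\,\one[\pi\cdot(u',w)\in\calE]\right].\]
Any $\theta_h$ and $\theta_{h'}$ differ by at most six transpositions within rounds. Using Definition~\ref{def:smooth} six times and averaging over $h'$, we get $\PPr{\calS\theta_h\in\calF}\le e^{6\gamma}\bar\rho(\calF)+\delta_2$ for every $\calF$. Equivalently, $\sum_\pi(\rho(\pi\theta_h)-e^{6\gamma}\bar\rho(\pi))_+\le\delta_2$. Averaging over $h$,
\[\E_{\pi\sim\bar\rho}\sum_h\left(\omega_\pi(h)-\frac{e^{6\gamma}}{n'^2}\right)_+\le\delta_2.\]
Redistribute the excess mass of $\omega_\pi$ to obtain a distribution $\tilde\omega_\pi$ bounded by $e^{6\gamma}/n'^2$. This is possible because there are $n'^2$ pairs, and it gives $\E_{\pi\sim\bar\rho}\|\omega_\pi-\tilde\omega_\pi\|_1\le2\delta_2$. As $\E\phi'_h=1$, replacing $\omega_\pi$ by $\tilde\omega_\pi$ changes $Q$ by at most $2\delta_2$. Applying Lemma~\ref{lem:pairs} for each $\pi$ now yields
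\begin{equation}\label{eq:right}
|Q-\bar F|\le2\xi\bar F+\delta_1+2\delta_2.
\end{equation}
Since $\frac{1-2\xi}{1+2\xi}\ge1-4\xi$, the bounds~\eqref{eq:left} and~\eqref{eq:right} imply $F(u)\approx\bar F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:integer}]
Any row $(y_1,y_2,y_3)\in\calH_{v_i}$ can be taken to $(v_i,0,0)$ in three moves:
\[(y_1,y_2,y_3)\to(a,a',y_3)\to(a,v_i-a,0)\to(v_i,0,0).\]
Here $a$ and $a'$ are the floor and ceiling of $(v_i-y_3)/2$, so $|a|,|a'|\le9B/16$ and $|v_i-a|\le10B/16$. One further move turns the rows $(v_1,0,0),(v_2,0,0)$ into $(v'_1,0,0),(v'_2,0,0)$. Thus any $u\in\calH_{v_1}\times\calH_{v_2}$ is joined to any $u'\in\calH_{v_1'}\times\calH_{v_2'}$ by $13$ moves, the last six taken in reverse. By Lemma~\ref{lem:move}, $F(u)$ and $F(u')$ are joined by $26$ instances of the symmetric relation $\approx$. Hence
\[F(u')\ge(1-104\xi)F(u)-52(\delta_1+\delta_2)=(1-\eta)F(u)-\delta_0-312e^{5\gamma}\delta_{\calS}.\]
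Averaging over $u$ and $u'$ completes the proof.
\end{proof}

\section{A Lower Bound on Communication}
This section proves Theorem~\ref{thm:lower}. Let $P_0$ and $P_1$ be the distributions of a user's tuple of messages on inputs $0$ and $1$. Let $\lambda=\sum_y\min(P_0(y),P_1(y))$ be their overlap. We begin with the standard observation that accuracy forces a small overlap.

\begin{lemma}\label{lem:overlap}
Under the hypotheses of Theorem~\ref{thm:lower}, $\lambda\le4\cdot10^{-4}$.
\end{lemma}
\begin{proof}
Give the users independent uniform bits. We may think of each user as sampling from the normalized common part $\min(P_0,P_1)/\lambda$ with probability $\lambda$, independently of their bit. Tell the analyzer which users did so, together with the bits of all other users. If $k$ users did so, their bits are still independent and uniform. The expected error is then at least $\E|Z|$, where $Z$ is the centered sum of these bits. By H\"older's inequality and $\E Z^4\le3(\E Z^2)^2$,
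\[\E|Z|\ge\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}\ge\frac{\sqrt k}4\ge\frac k{4\sqrt n}.\]
Since $\E k=\lambda n$, some input has expected error at least $\lambda\sqrt n/4$.
\end{proof}

\begin{lemma}\label{lem:pin}
Under the hypotheses of Theorem~\ref{thm:lower}, $mne^{-\gamma}\ge1/6$.
\end{lemma}
\begin{proof}
Give weight $1$ to the permutations that fix user $1$, and weight $e^{-\gamma}$ to the others. The resulting shuffler is $\gamma$-imperfect. Except with probability $t=mne^{-\gamma}$, the first positions of the $m$ rounds show the tuple of user $1$. The set $Y=\{y:P_1(y)>P_0(y)\}$ has $P_0(Y)\le\lambda$ and $P_1(Y)\ge1-\lambda$. Privacy therefore gives $1-\lambda-t\le e(\lambda+t)+1/e$. By Lemma~\ref{lem:overlap}, $t\ge\frac{1-1/e}{1+e}-\lambda\ge\frac16$.
\end{proof}

The next lemma is the main step. Transcripts of identical messages were used by Balcer and Cheu~\cite{BC20} to study pure DP with one perfectly shuffled message. We ask for identical messages only in a short window of each round, so we must account for users who enter the window in some rounds but not in others.

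\begin{lemma}\label{lem:window}
Under the hypotheses of Theorem~\ref{thm:lower}, $\ln(1/\delta)\le5amb$, where $a=\min\left(n,\lceil10^8m^2ne^{-\gamma}\rceil\right)$.
\end{lemma}
\begin{proof}
Let $\kappa=10^{-4}/m$ and $\kappa'=\kappa a/n$. Call the first $a$ positions of a round its \emph{window}. Give a permutation of $[n]$ weight $(\kappa\kappa')^{k}$, where $k$ is the number of users in $[a]$ that it places outside the window. A transposition changes $k$ by at most one. If $a<n$, then $e^{-\gamma}\le\kappa\kappa'\le1$, and if $a=n$, then all weights are equal. So the resulting shuffler is $\gamma$-imperfect. A given set $A$ of $a$ users fills the window with probability
\[\frac1Z\,\kappa^{|[a]\setminus A|}\,\kappa'^{\,|A\setminus[a]|},\qquad\text{where }Z\le(1+\kappa)^a(1+\kappa')^{n-a}\le e^{2\kappa a}.\]

\paragraph{Choosing a tuple.}
For $y$ in the support of $P_1$ and $I\subseteq[m]$, define
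\[K_I(y)=\frac{P_0(y_I)}{\prod_{j\in I}P_1(y_j\mid y_1,\ldots,y_{j-1})},\]
where $P_0(y_I)$ is the marginal probability of the coordinates in $I$. Thus $K_\emptyset=1$ and $K_{[m]}=P_0(y)/P_1(y)$. Consider drawing $y_I$ from its $P_0$-marginal and then filling in the other coordinates from left to right using the conditionals of $P_1$, chosen arbitrarily where undefined. This experiment produces $y$ with probability $P_1(y)K_I(y)$. Hence $\E_{y\sim P_1}K_I\le1$. It follows that
\[U=\sum_{I\ne[m]}\kappa^{m-|I|}K_I\qquad\text{and}\qquad U'=\frac na\sum_{I\ne\emptyset}\kappa'^{\,|I|}K_I\]
have expectations at most $(1+\kappa)^m-1$ and $\frac na((1+\kappa')^m-1)$. Both are at most $2\cdot10^{-4}$.

For $y\sim P_1$, each of $U$ and $U'$ therefore exceeds $0.01$ with probability at most $0.02$. By Lemma~\ref{lem:overlap}, $K_{[m]}>0.01$ with probability at most $100\lambda\le0.04$. Also, $P_1(y)<2^{-mb-1}$ with probability at most $1/2$. So we can fix $y$ with
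\[U,\ U',\ K_{[m]}\le0.01\qquad\text{and}\qquad P_1(y)\ge2^{-mb-1}.\]

\paragraph{Comparing two inputs.}
Let $\calE$ be the event that, for every $j\in[m]$, all messages in the window of round $j$ equal $y_j$. Let $x$ be the all-zero input, and let $x'$ be the indicator vector of $[a]$. On $x'$, the event occurs if the users in $[a]$ all send $y$ and fill every window. So
\[\mathbf{Pr}_{x'}[\calE]\ge\mu:=Z^{-m}P_1(y)^a\ge e^{-a}2^{-(mb+1)a}.\]
On $x$, condition on the sets $I_1,\ldots,I_n$, where $I_i$ is the set of rounds in which user $i$ is in the window. Every round belongs to exactly $a$ of these sets. The conditional probability of $\calE$ is thus $\prod_iP_0(y_{I_i})=P_1(y)^a\prod_iK_{I_i}$. We sum over the sets and drop the constraint on how often each round appears, which gives
\begin{align*}
\mathbf{Pr}_x[\calE]&\le\mu\left(\sum_I\kappa^{m-|I|}K_I\right)^a\left(\sum_I\kappa'^{\,|I|}K_I\right)^{n-a}\\
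&=\mu\,(K_{[m]}+U)^a\left(1+\frac{aU'}n\right)^{n-a}\le\mu\,(0.02\,e^{0.01})^a\le\mu e^{-3a}.
\end{align*}
The two inputs differ in $a$ users and $\eps\le1$. Applying privacy $a$ times gives $\mu\le e^a\cdot\mu e^{-3a}+ae^a\delta$. Hence $\delta\ge\mu/(2ae^a)$, and
\[\ln(1/\delta)\le\ln(2a)+2a+(mb+1)a\ln2\le5amb.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The third bound is Lemma~\ref{lem:pin}. That lemma also shows that the window size in Lemma~\ref{lem:window} satisfies $a=\bigO{m^2ne^{-\gamma}}$, which gives the first bound. The second follows from $a\le n$.
\end{proof}

\section{Conclusion and Discussion}
For constant $\eps$, we have located the point at which constantly many short messages cease to give central accuracy in the $\gamma$-I-shuffle model. It is $e^\gamma\ln(1/\delta)=n^{1\pm o(1)}$.

Several questions remain. Above the threshold, when $e^\gamma$ and $\ln(1/\delta)$ are both polynomial in $n$, our upper and lower bounds differ by a polynomial factor. We do not know whether two messages can replace three for imperfect shufflers, or whether three messages suffice all the way to the threshold. We handle additive error in the shuffler only in the range of Theorem~\ref{thm:three}. Finally, our lower bound is for parallel rounds and a common randomizer with private coins, and it would be interesting to remove these assumptions.

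\begin{thebibliography}{GKMNZ23}

\bibitem[ABT03]{ABT03}
R.~Arratia, A.~D. Barbour, and S.~Tavar\'e.
\emph{Logarithmic Combinatorial Structures: A Probabilistic Approach}. European Mathematical Society, 2003.

\bibitem[BBG23]{BBG23}
B.~Balle, J.~Bell, and A.~Gasc\'on.
Amplification by shuffling without shuffling. arXiv:2305.10867, 2023.

\bibitem[BBGN19a]{BBGN19a}
B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim.
The privacy blanket of the shuffle model. In \emph{CRYPTO}, 2019.

\bibitem[BBGN19b]{BBGN19b}
B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim.
Differentially private summation with multi-message shuffling. arXiv:1906.09116, 2019.

\bibitem[BBGN20]{BBGN20}
B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim.
Private summation in the multi-message shuffle model. In \emph{CCS}, 2020.

\bibitem[BC20]{BC20}
V.~Balcer and A.~Cheu.
Separating local \& shuffled differential privacy via histograms. In \emph{ITC}, 2020.

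\bibitem[BEM$^+$17]{BEM17}
A.~Bittau et al.
Prochlo: Strong privacy for analytics in the crowd. In \emph{SOSP}, 2017.

\bibitem[BNO08]{BNO08}
A.~Beimel, K.~Nissim, and E.~Omri.
Distributed private data analysis: Simultaneously solving how and what. In \emph{CRYPTO}, 2008.

\bibitem[CSS12]{CSS12}
T.-H.~H. Chan, E.~Shi, and D.~Song.
Optimal lower bound for differentially private multi-party aggregation. In \emph{ESA}, 2012.

\bibitem[CSU$^+$19]{CSU19}
A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber, and M.~Zhilyaev.
Distributed differential privacy via shuffling. In \emph{EUROCRYPT}, 2019.

\bibitem[CY21]{CY21}
A.~Cheu and C.~Yan.
Pure differential privacy from secure intermediaries. arXiv preprint, 2021.

\bibitem[DKM$^+$06]{DKMMN06}
C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor.
Our data, ourselves: Privacy via distributed noise generation. In \emph{EUROCRYPT}, 2006.

\bibitem[DMNS06]{DMNS06}
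C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[EFM$^+$19]{EFM19}
\'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar, and A.~Thakurta.
Amplification by shuffling: From local to central differential privacy via anonymity. In \emph{SODA}, 2019.

\bibitem[GKLX22]{GKLX22}
S.~D. Gordon, J.~Katz, M.~Liang, and J.~Xu.
Spreading the privacy blanket: Differentially oblivious shuffling for differential privacy. In \emph{ACNS}, 2022.

\bibitem[GKMNZ23]{GKMNZ23}
B.~Ghazi, R.~Kumar, P.~Manurangsi, J.~Nelson, and S.~Zhou.
Differentially private aggregation via imperfect shuffling. In \emph{ITC}, pages 17:1--17:22, 2023. arXiv:2308.14733.

\bibitem[GKMPS21]{GKMPS21}
B.~Ghazi, R.~Kumar, P.~Manurangsi, R.~Pagh, and A.~Sinha.
Differentially private aggregation in the shuffle model: Almost central accuracy in almost a single message. In \emph{ICML}, 2021. arXiv:2109.13158.

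\bibitem[GMPV20]{GMPV20}
B.~Ghazi, P.~Manurangsi, R.~Pagh, and A.~Velingker.
Private aggregation from fewer anonymous messages. In \emph{EUROCRYPT}, 2020. arXiv:1909.11073.

\bibitem[IKOS06]{IKOS06}
Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai.
Cryptography from anonymity. In \emph{FOCS}, 2006.

\bibitem[Knu75]{Knuth75}
D.~E. Knuth.
Estimating the efficiency of backtrack programs. \emph{Mathematics of Computation}, 29, 1975.

\bibitem[SL66]{SL66}
L.~A. Shepp and S.~P. Lloyd.
Ordered cycle lengths in a random permutation. \emph{Transactions of the AMS}, 121:340--357, 1966.

\bibitem[ZS22]{ZS22}
M.~Zhou and E.~Shi.
The power of the differentially oblivious shuffle in distributed privacy mechanisms. Cryptology ePrint Archive, 2022/177.

\end{thebibliography}

\appendix
\section{Additional Proofs}\label{app}
\begin{proof}[Proof of Fact~\ref{fact:feller}]
For $w\in[0,1]^n$, let $f_g=\E\prod_{t\le g}w_{U_t}$ and $s_a=\frac1n\sum_iw_i^a$. For each $t\in[g]$, the last refresh up to time $g$ occurs at $t$ with probability $\frac1t\prod_{t'=t+1}^g(1-\frac1{t'})=\frac1g$. Given this event, $U_t=\cdots=U_g$ is uniform and independent of $U_1,\ldots,U_{t-1}$, whose distribution is unchanged. Hence $gf_g=\sum_{a=1}^gs_af_{g-a}$, with $f_0=1$.

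The series $F(\alpha)=\sum_gf_g\alpha^g$ therefore satisfies $\alpha F'(\alpha)=F(\alpha)\sum_{a\ge1}s_a\alpha^a$, so
\[F(\alpha)=\exp\left(\sum_{a\ge1}\frac{s_a\alpha^a}a\right)=\prod_{i=1}^n(1-\alpha w_i)^{-1/n}.\]
The generating function of $\sum_{t\le G}e_{U_t}$ is $(1-\alpha)F(\alpha)=\prod_i\left(\frac{1-\alpha}{1-\alpha w_i}\right)^{1/n}$. This is the generating function of $n$ independent $\Polya(1/n,\alpha)$ variables.
\end{proof}

\end{document}
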